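# Near-optimal control energy of large-scale systems using sparse input matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to choose an $n\times m$ input matrix with at most $s$ nonzero, bounded entries so as to minimize the worst-case control energy of a linear network. The state matrix $A$ is arbitrary. For every $\delta>0$ and integer $k\ge1$, a randomized polynomial-time algorithm returns a nonnegative matrix with $O(m)$ columns and $O(km^{1/k}s\log n\cdot\min\{m,\log n\})$ nonzero entries. Its energy is at most the $(1+\delta)k$-th power of the optimum, provided that the optimum exceeds a fixed power of $ne^{T\|A\|}$, where $T$ is the horizon. Thus, for a fixed number of inputs, $O(s\log n)$ entries bring the logarithm of the energy within a factor $1+\delta$ of the global optimum. We also prove that it is NP-hard to improve the exponent $1/k$, or to dispense with the additional columns.

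## I. Introduction

The energy needed to steer a large network depends on which nodes receive the input signals, and with what gains. In the linear model
$$\dot x(t)=Ax(t)+Bu(t),\qquad x(t)\in\mathbb R^n,\quad u(t)\in\mathbb R^m,\tag{1}$$
the network determines $A$ and the designer chooses $B$. Two resources limit this choice: the number $m$ of signals, and the number $s$ of connections from signals to nodes.

Sato and Takeda [1] proposed to optimize $B$ directly under both limits, with no list of candidate columns. They used the trace of the controllability Gramian as a surrogate for the energy, and proved that a projected gradient method converges to a stationary point. They also reported that the systems obtained in their experiments were not controllable. This leaves the question of whether the energy itself can be optimized under their constraints, with a global guarantee.

Other work treats parts of this question; see the survey [2]. Olshevsky [3] showed that the sparsest $B$ making (1) controllable can be approximated within a factor $\Theta(\log n)$ and no better, and [4] treats selection from a given set of actuators. These results do not bound the energy. The authors of [5], [6] obtained guarantees for the log-determinant of the Gramian, which measures volume rather than worst-case energy. The average energy is not supermodular [7], and greedy bounds for it depend on instance-specific ratios [8]. Reaching even one prescribed state with few actuators is hard to approximate [9]. Worst-case energy is optimized in [10], [11], but without a sparsity constraint.

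Here we give, to our knowledge, the first global guarantee for worst-case energy under the constraints of [1]. The difficulty of the problem turns out to be governed by $m$, with $n$ entering only through logarithms. The contributions are these.

- For every $A$, we find a matrix with $O(m)$ columns whose energy is at most the $(1+\delta)k$-th power of the optimum. It exceeds the sparsity budget by the factor $km^{1/k}$, up to logarithms (Theorem 1). For fixed $m$, including the single-input case tested in [1], the power is $1+\delta$ and the factor is $O(\log n)$.
- We show that any adequate set of nodes can share $O(m)$ signals through $O(\log n)$ random connections per node, with little loss in the Gramian (Theorem 3).
- We prove that the factor $m^{1/k}$ is necessary for every power below $k+1$ (Theorem 4). If a single input must remain a single input, then no constant power is achievable with a polylogarithmic factor (Theorem 5).

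The main new tool is a spectrally localized log-determinant gain, whose range is proportional to $m$ rather than $n$. We combine it with the corona theorem and with the iterative reweighting of Clarkson [12] and Brönnimann and Goodrich [13].

Section II states the problems, Section III presents the algorithm, Section IV proves the lower bounds, and Section V concludes.

*Notation:* $\|\cdot\|$ is the Euclidean or operator norm, and $\|B\|_0$ counts nonzero entries. The symbol $\preceq$ is the semidefinite order, and $X^*$ is the conjugate transpose. For $S\subset\{1,\dots,n\}$, put $I_S=\sum_{a\in S}e_ae_a^\top$. We write $\log=\log_2$ and assume $n\ge2$ and $m\le n$.

## II. Problem settings

For a horizon $T>0$, define
$$\mathcal C_T(B):=\int_0^Te^{At}BB^\top e^{A^\top t}dt,\qquad E(B):=\frac{T}{\lambda_{\min}(\mathcal C_T(B))}.$$
Then $E(B)/T$ is the largest input energy needed to move (1) from the origin to a unit vector. It is infinite when (1) is not controllable. We consider the two problems of [1] with this objective.

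> **Problem 1:** Given $A$, $T$, $m$ and $s$, minimize $E(B)$ over $B\in[-1,1]^{n\times m}$ with $\|B\|_0\le s$.

> **Problem 2:** Given a Metzler matrix $A$ and $T$, $m$, $s$, minimize $E(B)$ over $B\in[0,1]^{n\times m}$ with $\|B\|_0\le s$.

Let $E^\star(m,s)$ be the optimal value of Problem 1, and put
$$\kappa:=2ne^{T\|A\|}.$$
Our algorithm returns a nonnegative matrix but is compared with $E^\star(m,s)$. Our hard instances have nonnegative $A$ and solutions with entries in $\{0,1\}$. All results therefore apply to both problems.

*Remark 1:* Control energy commonly grows exponentially with $n/m$ [14], so we approximate its logarithm. We disregard fixed powers of $\kappa$, which are polynomial in $n$ when $T\|A\|=O(\log n)$.

*Remark 2:* Since $E(B)\le T\operatorname{tr}\mathcal C_T(B)^{-1}\le nE(B)$, the results also hold for the average energy.

## III. Reweighting method for Problems 1 and 2

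**Theorem 1.** *For every $\delta\in(0,1)$ there are a constant $C_\delta$ and a randomized algorithm with the following property. Given $A,T,m,s$, an integer $k\ge1$, and a budget $\bar E\ge\max\{E^\star(m,s),\kappa^{C_\delta}\}$, it returns a matrix $B$ with entries in $[0,1]$ and at most $C_\delta m$ columns such that*
$$\|B\|_0\le C_\delta\,k\,m^{1/k}s\log n\cdot\min\{m,\log n\},\qquad E(B)\le\bar E^{(1+\delta)k}.$$
*The expected running time is polynomial in the input length, $k$ and $\log\bar E$.*

The algorithm first selects the nonzero rows of $B$ (Section III-B) and then connects them to the signals (Section III-C).

Replacing $A$ by $TA$, we assume $T=1$ and write $\mathcal C=\mathcal C_1$. Put $\eta=\delta/100$, and fix a number
$$\Lambda\ge\max\{E^\star(m,nm),\ \kappa^{C_\delta}\}.\tag{2}$$
We take $C_\delta$ so large that each factor of the form $O_\delta(1)\kappa^{O(1)}$ below is at most $\Lambda^\eta$.

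We use three standard results.

- **Corona theorem** [15], [16, Appendix 3]. If $f$ is a row of analytic functions on a disc and $\gamma\le\|f(z)\|\le1$, then some analytic column $h$ satisfies $fh=1$ and $\|h(z)\|\le C_0\gamma^{-4}$. The constant $C_0$ is absolute.
- **Sign patterns** [17, Section 6.2]. A list of $N\ge2$ real polynomials of degree at most $2n$ in two variables has at most $(50nN)^2$ sign patterns.
- **Double sampling** [18]. Suppose that a family of sets, each of probability at least $1/2$, has at most $N$ traces on any $2L$ points, where $L\ge16$. Then $L$ independent points miss some member with probability at most $2N2^{-L/4}$.

Throughout this section, $L=\lceil C_1\log n\rceil$ for a large absolute constant $C_1$.

### A. A localized log-determinant gain

We first relate the finite horizon to a discrete-time Gramian.

**Lemma 1.** *There is $r\in(0,1)$, depending only on $\eta$, with the following properties.*

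*(a) Let $f$ be entire and vector-valued, with $\|f\|\le H$ within distance $1$ of $[0,1]$, where $H\ge1$. If $\|f\|_{L^2[0,1]}\le\mu\le H$, then $\|f^{(j)}(t)\|\le2H(j+1)!\,r^{-j-1}\mu^{1-\eta}$ on $[0,1]$.*

*(b) Put $c=24/r$, $R=c\ln\Lambda$ and $\hat A=A/R$, so that $\|\hat A\|\le1/8$. If $\|B\|\le n$, $\|y\|=1$ and $t\in[0,1]$, then*
$$\sum_{j\ge0}2^j\|y^\top e^{At}\hat A^jB\|\le\Lambda^{2\eta}\mu_B(y),\qquad \mu_B(y):=\max\{(y^\top\mathcal C(B)y)^{1/2},\Lambda^{-1}\}.\tag{3}$$

*Proof.* (a) The primitive $g(t)=\int_0^tf$ has norm at most $\mu$ on $[0,1]$ and at most $2H$ on the stated neighborhood. The harmonic measure of $[0,1]$ in the slit neighborhood is at least $1-\eta$ within some distance $r$ of $[0,1]$. There, the two-constants theorem gives $\|g\|\le2H\mu^{1-\eta}$. Apply Cauchy's estimate to $g^{(j+1)}$.

(b) Take $f(t)=y^\top e^{At}B$, $H=\kappa^2$, $\mu=\mu_B(y)$ and $D=\lceil\ln\Lambda\rceil$. Then $R\ge8(D+1)/r$. For $j\le D$, part (a) bounds the $j$-th term by $2Hr^{-1}4^{-j}\Lambda^\eta\mu$. The terms with $j>D$ are at most $4^{-j}H$, and they sum to at most $H/\Lambda\le H\mu$. ∎

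For real $Q\succeq0$, define
$$\mathcal W(Q):=\sum_{j\ge0}\hat A^jQ(\hat A^\top)^j,\qquad W_I:=\mathcal W(I).$$
We call such matrices *admissible*. Note that $Q\preceq\mathcal W(Q)\preceq2\|Q\|I$. For complex $|z|<1$, put
$$A_z:=(I-\bar z\hat A)^{-1}(\hat A-zI),\qquad U^z:=A_zUA_z^*.$$
If $U=\mathcal W(XX^\top)$, then $U-\hat AU\hat A^\top=XX^\top$, and expanding the products gives
$$U-U^z=X_zX_z^*,\qquad X_z:=\sqrt{1-|z|^2}\,(I-\bar z\hat A)^{-1}X.\tag{4}$$
For $V\succ0$, the *gain of $U$ over $V$ at $z$* is
$$F_z(U\mid V):=\ln\det(V+U)-\ln\det(V+U^z).$$
After exponentiating and clearing the denominator $|\det(I-\bar z\hat A)|^2$, an inequality $F_z(U\mid V)>t$ becomes a polynomial inequality of degree at most $2n$ in $(\operatorname{Re}z,\operatorname{Im}z)$.

**Lemma 2.** *Let $U$, $U_i$ and $V\succ0$ be admissible.*

*(a) $F_z(U\mid\cdot)$ is nonnegative and nonincreasing on all positive definite matrices, and $F_z(\cdot\mid V)$ is nondecreasing.*

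*(b) We have*
$$\sum_iF_z\Big(U_i\Bigm|V+\sum_{l\ne i}U_l\Big)\le F_z\Big(\sum_iU_i\Bigm|V\Big)\le\sum_iF_z(U_i\mid V).$$

*(c) If $U\preceq\Lambda I$ and $V\succeq\Lambda^{-2}I$, then*
$$F_z(U\mid V)\le\tau_0:=(2c+6)\,m\ln\Lambda.$$

*Proof.* (a) By (4), $F_z(U\mid V)=\ln\det(I+X_z^*(V+U^z)^{-1}X_z)$, which gives the first claim. For the second, put $Z=V+U$ and $Z'=V+U^z$. Since $V\succeq V^z$, we have $Z'\succeq A_zZA_z^*$, and hence $A_z^*Z'^{-1}A_z\preceq Z^{-1}$. The derivative of $F_z(\cdot\mid V)$ in a direction $\Delta\succeq0$ is $\operatorname{tr}((Z^{-1}-A_z^*Z'^{-1}A_z)\Delta)\ge0$.

(b) Replacing the $U_i$ by $U_i^z$ one at a time gives
$$F_z\Big(\sum_iU_i\Bigm|V\Big)=\sum_iF_z\Big(U_i\Bigm|V+\sum_{l<i}U_l^z+\sum_{l>i}U_l\Big).$$
Both inequalities follow from (a) and $0\preceq U_l^z\preceq U_l$.

(c) By (2), some $B_\star\in[-1,1]^{n\times m}$ has $\mathcal C(B_\star)\succeq\Lambda^{-1}I$. Put $W_\star=\mathcal W(B_\star B_\star^\top)$. The Taylor series gives $\|y^\top e^{At}B_\star\|^2\le e^{2R}y^\top W_\star y$ on $[0,1]$, so
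$$\Lambda^{-2c-1}I\preceq W_\star\preceq\Lambda I.$$
Thus $U\preceq tW_\star$ and $V\succeq t'W_\star$ with $t=\Lambda^{2c+2}$ and $t'=\Lambda^{-3}$. By (4), the matrices $(t+t')W_\star$ and $t'W_\star+tW_\star^z$ differ by a matrix of rank at most $m$. The first is at most $1+t/t'$ times the second. Therefore
$$F_z(U\mid V)\le F_z(tW_\star\mid t'W_\star)\le m\ln(1+t/t')\le\tau_0.\qquad∎$$

The next lemma expresses the gain through the inputs that return the state to zero.

**Lemma 3.** *Let $W=\mathcal W(XX^\top)\succ0$. There is an analytic matrix function $\Theta$ on the unit disc, with one row for each column of $X$ and with $\|\Theta(z)\|\le1$, such that the following hold.*

*(a) If $h$ is bounded and analytic on $|z|<1/2$ and $\Theta h=\sum_j\varphi_jz^j$, then $\sum_j\hat A^jX\varphi_j=0$.*

*(b) Let $X_J$ be a set of columns of $X$, let $\Theta_J$ be the corresponding rows of $\Theta$, and put $U=\mathcal W(X_JX_J^\top)$. If $W-U\succ0$, then*
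$$\det(\Theta_J(z)\Theta_J(z)^*)=\exp(-F_z(U\mid W-U)).$$

*Proof.* On the vector-valued Hardy space $H^2$, let $\mathcal K\varphi=\sum_j\hat A^jX\varphi_j$. Then $\mathcal K\mathcal K^*=W$, and $\ker\mathcal K$ is closed and invariant under multiplication by $z$. By the Beurling–Lax theorem [16], $\ker\mathcal K=\Theta H^2$ for an inner function $\Theta$. The columns of $\Theta$ lie in $\ker\mathcal K$, so (a) follows by rearranging an absolutely convergent double series.

The orthogonal projection onto $\ker\mathcal K$ equals both $I-\mathcal K^*W^{-1}\mathcal K$ and $M_\Theta M_\Theta^*$, where $M_\Theta$ is multiplication by $\Theta$. Evaluating both quadratic forms on the functions $\zeta\mapsto u/(1-\bar z\zeta)$ gives
$$\Theta(z)\Theta(z)^*=I-X_z^*W^{-1}X_z.$$
By Sylvester's identity and (4), the principal minor indexed by $J$ is $\det(W-U+U^z)/\det W$. ∎

Consequently, a bound on all the local gains gives a bound in the semidefinite order.

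**Lemma 4.** *If $V\succ0$ is admissible and $F_z(\mathcal W(Q)\mid V)\le\tau$ for all $|z|<1$, then $Q\preceq C_0^2e^{4\tau}V$.*

*Proof.* Write $V=\mathcal W(YY^\top)$, take $x$ with $xx^\top\preceq Q$, and apply Lemma 3 to $X=[x\ \ Y]$. By Lemmas 2(a) and 3(b), the first row $f$ of $\Theta$ satisfies $e^{-\tau/2}\le\|f\|\le1$. The corona theorem gives $h$ with $fh=1$ and $\|h\|\le C_0e^{2\tau}$.

Write $\Theta h=(1,\psi)$. Then $x=-\sum_j\hat A^jY\psi_j$ and $\sum_j\|\psi_j\|^2\le C_0^2e^{4\tau}$. By Cauchy–Schwarz, $(y^\top x)^2\le C_0^2e^{4\tau}y^\top Vy$ for all $y$. When $Qy\ne0$, take $x=Qy/(y^\top Qy)^{1/2}$. ∎

### B. Selection of the rows

Suppose that an unknown set $S_\star$ and a known $\theta>0$ satisfy
$$|S_\star|\le s,\qquad\mathcal C(I_{S_\star})\succeq\theta I,\qquad(\kappa^2/\theta)^k\le\Lambda.\tag{5}$$
Put $U_a=\mathcal W(\mathcal C(e_a))$ and
$$K=\Big(\frac{(2c+6)m}{\eta}\Big)^{1/k},\qquad q=\lceil16Ks\rceil,\qquad\tau_j=\frac{\tau_0}{K^j},\qquad w_j=\Big(\frac{\theta}{\kappa^2}\Big)^{j-1}.$$
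Then $\tau_k=\eta\ln\Lambda$ and $w_j\le1$. In phase $j$, let $f_a(z,V)$ be $\min\{1,F_z(w_jU_a\mid V)/\tau_j\}$, rounded up to a multiple of $1/(8s)$.

**Algorithm 1** (Selection of the rows)

1. If $kLq\ge n$, return $S=\{1,\dots,n\}$. Otherwise set $V_0=\Lambda^{-2}W_I$ and run steps 2–5 for $j=1,\dots,k$.
2. Let $p$ be the uniform distribution on the nodes.
3. Draw $L$ batches of $q$ nodes, all independently from $p$. Set $V=V_{j-1}+w_j\sum U_a$, summed over the $Lq$ draws.
4. If $F_z(\theta w_jW_I\mid V)\le\tau_j$ for all $|z|<1$, keep these draws, set $V_j=V$, and end phase $j$.
5. Otherwise take a violating $z$. If $\sum_ap_af_a(z,V)\le1/(4s)$, multiply each $p_a$ by $1+f_a(z,V)$ and normalize. In either case, go to step 3.
6. Return the set $S$ of kept nodes.

**Theorem 2.** *Under (2) and (5), each phase takes $O(s\log n)$ rounds in expectation, and*
$$|S|\le kLq,\qquad E(I_S)\le\Lambda^{9\eta}(\kappa^2/\theta)^k.$$

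*Proof.* If step 1 returns all nodes, then $E(I_S)\le1/\theta$. Assume that $kLq<n$. At the start of phase $j$,
$$F_z(\kappa^2w_jW_I\mid V_{j-1})\le\tau_{j-1}\quad\text{for all }z.\tag{6}$$
For $j=1$ this is Lemma 2(c). For $j>1$ it is the test that ended the previous phase, because $\kappa^2w_j=\theta w_{j-1}$.

First, we show that each round either ends the phase or updates $p$, with probability at least $1/2$. We use a leave-one-out argument, as in the sampling lemma of [19]. Fix $z$ and draw $a_0,\dots,a_q$ independently from $p$. Since $\sum_iU_{a_i}\preceq\kappa^2W_I$, Lemma 2 and (6) give
$$\sum_{i=0}^qF_z\Big(w_jU_{a_i}\Bigm|V_{j-1}+w_j\sum_{l\ne i}U_{a_l}\Big)\le\tau_{j-1}.$$
All the terms have the same expectation. Hence, for one random batch $Y$ and $V_Y=V_{j-1}+w_j\sum_{a\in Y}U_a$,
$$\mathbb E\sum_ap_a\frac{F_z(w_jU_a\mid V_Y)}{\tau_j}\le\frac K{q+1}\le\frac1{16s}.$$
Call $Y$ *good at $z$* if $\sum_ap_af_a(z,V_Y)\le1/(4s)$. Rounding adds at most $1/(8s)$, so by Markov's inequality this has probability at least $1/2$.

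For $2L$ fixed batches, goodness at $z$ is determined by the signs of at most $16Ln^2$ polynomials of degree at most $2n$. By double sampling, the probability that some $z$ has no good batch is at most $2(800Ln^3)^22^{-L/4}\le1/2$. If a batch $Y$ is good at the point chosen in step 5, then the update takes place, because $V\succeq V_Y$.

Next, we bound the number of updates. By (5), $\sum_{a\in S_\star}U_a\succeq\theta W_I$. At a violating $z$, Lemma 2 therefore gives
$$\sum_{a\in S_\star}F_z(w_jU_a\mid V)\ge F_z(\theta w_jW_I\mid V)>\tau_j.$$
Hence $\sum_{a\in S_\star}f_a(z,V)\ge1$. Consider unnormalized weights that start at $1$. Each update at least doubles their product over $S_\star$, and multiplies their total by at most $1+1/(4s)$. After $N$ updates, $2^{N/s}\le ne^{N/(4s)}$, so $N\le3s\ln n$.

Finally, the last test and Lemma 4 give $\theta w_kI\preceq C_0^2\Lambda^{4\eta}V_k$. Also, $V_k\preceq2\Lambda^{-2}I+n\mathcal W(\mathcal C(I_S))$. For a unit vector $y$, (3) gives $y^\top\mathcal W(\mathcal C(I_S))y\le\Lambda^{4\eta}\mu_{I_S}(y)^2$. Thus
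$$\Lambda^{-1}\le(\theta/\kappa^2)^k\le\theta w_k\le\Lambda^{9\eta}\mu_{I_S}(y)^2.$$
This forces $\mu_{I_S}(y)>\Lambda^{-1}$, so $\mu_{I_S}(y)^2=y^\top\mathcal C(I_S)y$, and the energy bound follows. ∎

### C. Connection of the rows to $O(m)$ signals

Let $G=\lceil2(2c+6)m/\eta\rceil$. If $3G\ge n$, take $B=I_S$. Otherwise, $B$ has $3G$ columns, divided into $G$ groups of three. Each row $a\in S$ independently draws $L$ groups uniformly with replacement. Its entries in those groups are independent and uniform on $[0,1]$. All other entries are zero.

**Theorem 3.** *Assume (2) and $E(I_S)\le\Lambda^{3/2}$. With probability at least $1-1/n$,*
$$\mathcal C(B)\succeq\Lambda^{-25\eta}\,\mathcal C(I_S).$$

*Proof.* We may assume $3G<n$. Fix $a\in S$ and write $B=B'+e_ag^\top$, where row $a$ of $B'$ is zero. Condition on $B'$, and apply Lemma 3 to $X=[B'\ \ \Lambda^{-1}I]$. The resulting $\Theta$ does not depend on $g$. Put $f(z)=(g^\top,0)\Theta(z)$ and $\epsilon=\Lambda^{-\eta}$. We claim that, with probability at least $1-n^{-2}$,
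$$\|f(z)\|\ge\epsilon^2\quad\text{for all }|z|\le1/2.\tag{7}$$

By Lemmas 2(b), 2(c) and 3(b),
$$\sum_J-\ln\det(\Theta_J(z)\Theta_J(z)^*)\le\tau_0,$$
where $J$ runs over the groups. So at each $z$, at least half of the groups have determinant at least $\epsilon$. Call these groups *good at $z$*. Since $\|\Theta\|\le1$, they satisfy $\Theta_J(z)\Theta_J(z)^*\succeq\epsilon I$.

As $z$ varies, the set of good groups takes at most $(50nG)^2$ values. Thus, except with probability $(50nG)^22^{-L}\le n^{-2}/2$, row $a$ has drawn a good group for every $z$. Condition on such a draw.

Fix $z$, a drawn group $J$ that is good at $z$, and the entries of $g$ outside $J$. The vectors $g_J\in[0,1]^3$ with $\|f(z)\|\le2\epsilon^2$ form a set of diameter at most $4\epsilon^{3/2}$. Its probability is therefore at most $64\epsilon^{9/2}$. Since $\|f\|\le\sqrt n$ on the unit disc, $f$ is $2\sqrt n$-Lipschitz on $|z|\le1/2$. A union bound over an $\epsilon^2/(2\sqrt n)$-net of size $O(n\epsilon^{-4})$ shows that (7) fails with probability $O(n\epsilon^{1/2})\le n^{-2}/2$. This proves the claim.

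Given (7), the corona theorem on $|z|<1/2$ yields $h$ with $fh=1$ and $\|h\|\le C_0n^2\epsilon^{-8}\le\Lambda^{9\eta}$. Write $\Theta h=(\varphi,\psi)$, so that $g^\top\varphi(z)=1$. Lemma 3(a) and Cauchy's estimate give
$$e_a=\sum_j\hat A^j(B\varphi_j+\Lambda^{-1}\psi_j),\qquad\|\varphi_j\|,\|\psi_j\|\le2^j\Lambda^{9\eta}.$$
By (3), $|y^\top e^{At}e_a|\le\Lambda^{12\eta}\mu_B(y)$ for every unit vector $y$ and every $t\in[0,1]$.

With probability at least $1-1/n$, this holds for all $a\in S$. Squaring, summing and integrating gives
$$\Lambda^{-3/2}\le y^\top\mathcal C(I_S)y\le\Lambda^{25\eta}\mu_B(y)^2.$$
Since $25\eta<1/2$, we have $\mu_B(y)>\Lambda^{-1}$, and so $\mu_B(y)^2=y^\top\mathcal C(B)y$. ∎

### D. Proof of Theorem 1

Let $S_\star$ be the set of nonzero rows of an optimal solution $B_\star$ of Problem 1. Then $B_\star B_\star^\top\preceq n^2I_{S_\star}$. Hence (2) and (5) hold with
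$$\theta=(n^2\bar E)^{-1},\qquad\Lambda=(\kappa^4\bar E)^k.$$
Run Algorithm 1 and then the construction of Section III-C. Since $\kappa^4\le\bar E^\eta$, Theorems 2 and 3 give
$$E(B)\le\Lambda^{1+34\eta}\le\bar E^{(1+36\eta)k}$$
with probability at least $1/2$. We evaluate $E(B)$ within a factor of $2$ and repeat the connection step until the required bound is certified. There are $O_\delta(km^{1/k}s\log n)$ nonzero rows, each with at most $3\min\{G,L\}$ nonzero entries.

It remains to justify the running time with finite precision. Replace the parameters by nearby values for which $\hat A$, $\Lambda$, $\theta$, $w_j$ and $\exp(\tau_j/(8s))$ are rational. Replace $\mathcal C(e_a)$ by a rational matrix between $\mathcal C(e_a)$ and $\mathcal C(e_a)+\Lambda^{-3}I$, and round the entries of $B$ to precision $\Lambda^{-3}$. These errors are absorbed by the terms $\Lambda^{-2}$ and the slack in the proofs above.

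All numbers then have polynomial length. Step 4 asks whether a strict polynomial inequality in two variables has a solution in the open disc. Deciding this, and finding a rational solution if one exists, takes polynomial time [20]. ∎

*Remark 3:* Only (2) involves $m$; condition (5) allows each node of $S_\star$ its own signal. Taking $k=1$ and $\theta=(n^2E^\star(n,s))^{-1}$ gives $E(B)\le\bar E^{\delta}E^\star(n,s)$. Up to the factor $\bar E^\delta$, the output thus competes with $s$-sparse matrices having as many as $n$ columns.

## IV. Computational lower bounds

Theorem 1 relaxes Problem 1 by a logarithmic factor, by a factor $m^{1/k}$, and by additional columns. A factor $\log n$ is already necessary for controllability [3]. We now show that the other two relaxations are necessary. Auxiliary symbols in this section are independent of those in Section III.

We begin by embedding many small systems in one network, extending the prescribed-eigenvector construction of [3]. Let $N\in[-1,1]^{D\times D}$ be strictly lower triangular, and let $H_1,\dots,H_Z\in[-1,1]^{D\times h}$, all with rational entries. We call the $Z$ indices *blocks* and the $h$ column indices *hubs*. For a real matrix $G$ with $h$ rows, define
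$$\sigma_\beta(G)^2:=\min_{y\in\mathbb C^D,\ \|y\|=1}\ \sum_{j=0}^{D-1}\|y^\top N^jH_\beta G\|^2.$$

**Lemma 5.** *One can compute in polynomial time a nonnegative matrix $A$ of order $n=2(1+h+ZD)$ and a horizon $T$ with $T\|A\|\le1$ such that the following hold, for some $\Gamma=2^{\operatorname{poly}(n)}$ depending only on $n$.*

*(a) If $G\in\{0,1\}^{h\times m}$ and $\sigma_\beta(G)\ge\sigma$ for all $\beta$, where $0<\sigma\le1$, then some $B\in\{0,1\}^{n\times m}$ has $\|B\|_0=\|G\|_0+1$ and $E(B)\le\Gamma\sigma^{-2}$.*

*(b) For every $B\in[-1,1]^{n\times M}$ there is $G\in[-2,2]^{h\times M}$ with $\|G\|_0\le\|B\|_0$ such that $E(B)\ge\sigma_\beta(G)^{-2}/\Gamma$ for all but at most $\|B\|_0$ blocks.*

*Proof.* Let $n_0=n/2$. Order the coordinates of $\mathbb R^{n_0}$ as one master coordinate $x_\circ$, then the hubs, then the blocks. Define $P$ by
$$(Px)_\circ=x_\circ,\qquad(Px)_a=x_a+x_\circ,\qquad(Px)_\beta=x_\beta+H_\beta x_{\rm hubs}.$$
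Let $\Delta$ be block diagonal, with entries $-1,\dots,-(1+h)$ on the master and the hubs, and with $N-(1+h+\beta)I$ on block $\beta$. The matrix $A_-=P^{-1}\Delta P$ is lower triangular, with entries of modulus at most $Q=4n_0^2$.

Let $A_+$ be lower triangular, with all entries below the diagonal equal to $Q$ and with diagonal $Q+1,\dots,Q+n_0$. Set
$$A=\frac12\begin{pmatrix}A_++A_-&A_+-A_-\\A_+-A_-&A_++A_-\end{pmatrix},\qquad T=\frac1{5n_0^3}.$$
Then $A$ is nonnegative and $T\|A\|\le1$. An orthogonal change of coordinates turns $A$ into $A_+\oplus A_-$, and the two halves $B_1,B_2$ of $B$ into $(B_1\pm B_2)/\sqrt2$.

(a) Take $B_2=0$. Let $B_1$ have master row $(1,0,\dots,0)$, hub rows $G$, and zero block rows. A left eigenvector $x$ of $A_+$ for $Q+j$ satisfies $(j-i)x_i=Q\sum_{l>i}x_l$. It can therefore be scaled to have entries in $[0,1]$ and master entry $1$, so the first entry of $x^\top B_1$ is at least $1$. The master and hub rows of $PB_1$ also have first entry at least $1$, and its block rows are $H_\beta G$.

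Expand a unit vector $y$ in the basis formed by these eigenvectors and the rows of $P$. Then $y^\top e^{At}B$ is a combination of functions $t^je^{\lambda t}$, with $j<n$ and at most $n$ integers $\lambda=O(n^2)$. Its coefficients have norm at least $2^{-\operatorname{poly}(n)}\sigma$.

The derivatives at $0$ of order below $n^2$ determine these coefficients through a nonsingular integer matrix with entries at most $2^{\operatorname{poly}(n)}$. By Lemma 1(a), a combination with unit coefficient vector thus has $L^2[0,T]$ norm at least $2^{-\operatorname{poly}(n)}$. Homogeneity gives (a).

(b) Let $G$ consist of the hub rows of $B_1-B_2$. Consider a block $\beta$ whose rows vanish in both $B_1$ and $B_2$, and a vector $y$ supported on it. Then $\|P^\top y\|\ge\|y\|$ and
$$y^\top Pe^{A_-t}(B_1-B_2)=e^{-(1+h+\beta)t}\,y^\top e^{Nt}H_\beta G.$$
For the minimizing unit vector $y$, the right side has norm at most $e\,\sigma_\beta(G)$. ∎

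We reduce from projection games, encoding consistency by linear dependence as in [21]. Such a game has a bipartite graph, labels $1,\dots,q$, and a map $\pi_e$ on labels for each edge $e=(u,v)$. A labeling $\alpha$ satisfies $e$ if $\pi_e(\alpha(u))=\alpha(v)$. The value is the largest probability of satisfying a random edge. Dinur and Steurer [22] proved that, for every constant $C$, it is NP-hard to distinguish value $1$ from value at most $\xi=(\log\nu)^{-C}$, for games of size $\nu$ with $q\le\nu$.

Replace each vertex $x$ by $\nu\deg x$ copies. Draw an edge of the new game by drawing an old edge and uniform copies of its ends. The value does not change. Both sides now have the same number $N_0\ge\nu$ of vertices, and each end of a random edge is uniform.

In the next two theorems, $A$ is nonnegative, $T\|A\|\le1$ and $\bar E\ge2^n$. In each case the first alternative is witnessed by a matrix with entries in $\{0,1\}$.

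**Theorem 4.** *Fix an integer $k\ge1$ and constants $1\le p<k+1$ and $a\ge1$. Even for instances with $m\ge\log^an$, it is NP-hard to distinguish*

1. *$E^\star(m,s)\le\bar E$;*
2. *$E(B)>\bar E^p$ for every $B$ with entries in $[-1,1]$, any number of columns, and $\|B\|_0\le m^{1/k}s/(48k^2)$.*

*Proof.* Put $K=\lceil\log^{a+1}\nu\rceil$, $d=12kK$ and $b=(k+1)d$. Choose $C$ so that $d^2\xi\le1/(12k)$ for large $\nu$. Let $\omega\in(0,1)$ be fixed later.

Take $N=0$, and index $\mathbb R^D$ by the nodes of a complete $b$-ary tree of depth $k$. Number its $J$ internal nodes by $\mathbb Z_J$, and denote the children of $w$ by $w1,\dots,wb$. For $y\in\mathbb R^D$ and a label $\alpha$, put
$$\ell_w(\alpha)=\sum_{t=1}^b\frac{y_{wt}}{\alpha+t}.$$
There is one hub for each leaf, and a hub $(x,i,\alpha)$ for each game vertex $x$, each $i\in\mathbb Z_J$ and each label $\alpha$. Put
$$m=2J+b^k,\qquad s=2N_0J+b^k+1\le3N_0J.$$
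Since $m\le2b^k$, we have $m^{1/k}/(48k^2)\le K$.

For each edge $e=(u,v)$ and shift $r\in\mathbb Z_J$, create $Ks+1$ identical blocks. In such a block, the entries of $y^\top H_\beta$ are

- $\ell_w(\pi_e(\alpha))$ at hub $(u,w+r,\alpha)$;
- $\ell_w(\alpha)-\omega y_w$ at hub $(v,w+r,\alpha)$;
- $\omega y_w$ at the hub of a leaf $w$;
- zero at all other hubs.

Apply Lemma 5. Then $n=\operatorname{poly}(\nu)$, and $m\ge K\ge\log^an$ for large $\nu$.

Suppose first that a labeling $\alpha$ satisfies every edge. Assign one column to each leaf hub. For each $i\in\mathbb Z_J$ and each side of the game, assign one common column to the hubs $(x,i,\alpha(x))$ on that side. This defines $G\in\{0,1\}^{h\times m}$ with $\|G\|_0=s-1$.

In every block, $y^\top H_\beta G$ contains the entry $\omega y_w$ for each leaf $w$. For each internal node $w$, it contains two entries whose difference is $\omega y_w$. Hence $\sigma_\beta(G)\ge\omega/2$, and
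$$E^\star(m,s)\le\bar E:=4\Gamma\omega^{-2}.$$

Suppose next that the value is at most $\xi$ and that $\|B\|_0\le Ks$. Take $G$ from Lemma 5(b). Let $\mathcal L(x,i)$ be the set of labels $\alpha$ for which row $(x,i,\alpha)$ of $G$ is nonzero. Call $(e,i)$ *covered* if
$$|\mathcal L(u,i)|+|\mathcal L(v,i)|>d\qquad\text{or}\qquad\pi_e(\mathcal L(u,i))\cap\mathcal L(v,i)\ne\emptyset.$$
For random $(e,i)$, the two lists have expected total size at most $3K$. Choosing labels uniformly from the lists shows that short intersecting lists occur with probability at most $d^2\xi$. Thus
$$\Pr[(e,i)\text{ is covered}]\le\frac{3K}d+d^2\xi\le\frac1{3k}.\tag{8}$$

Given $(e,r)$, call every leaf *free*. Call an internal node $w$ free if $(e,w+r)$ is not covered and $w$ has at least $d$ free children. For random $(e,r)$, let $\rho_j$ be the largest probability that a node at depth $j$ is not free. Markov's inequality and (8) give
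$$\rho_j\le\frac1{3k}+\frac b{b-d}\rho_{j+1}=\frac1{3k}+\Big(1+\frac1k\Big)\rho_{j+1},\qquad\rho_k=0.$$
Hence $\rho_0<1$, and some $(e,r)$ has a free root. Lemma 5(b) applies to at least one of its $Ks+1$ blocks. Call that block $\beta$.

We construct $y$ from the root downward, using nonzero values only at free nodes. Set $y_{\rm root}=1$. If $y_w=0$, give all children of $w$ the value zero. Otherwise, choose values on its free children so that
$$\ell_w=0\ \text{ on }\pi_e(\mathcal L(u,w+r)),\qquad\ell_w=\omega y_w\ \text{ on }\mathcal L(v,w+r).$$
These are at most $d$ conditions at distinct labels. Every square submatrix of the Cauchy matrix $(1/(\alpha+t))$ is invertible. A solution therefore exists with $|y_{wt}|\le2^{\operatorname{poly}(n)}\omega|y_w|$.

Now $y^\top H_\beta$ vanishes at every hub $(x,i,\alpha)$ used by $G$. At the leaf hubs it has modulus at most $2^{\operatorname{poly}(n)}\omega^{k+1}$. Since $\|y\|\ge1$, we obtain
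$$E(B)\ge2^{-\operatorname{poly}(n)}\omega^{-2(k+1)}.$$
These polynomials do not depend on $\omega$. As $p<k+1$, a small enough $\omega$ of polynomial bit length gives $E(B)>\bar E^p$ and $\bar E\ge2^n$. ∎

Because $a$ is arbitrary, Theorems 1 and 4 determine the dependence on $m$ at every noninteger power greater than one.

**Corollary 1.** *Let $k\ge1$ and $k<p<k+1$. Under the assumptions of Theorem 1, energy $\bar E^p$ is achievable in randomized polynomial time with $m^{1/k}s\,(\log n)^{O(1)}$ nonzero entries. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, it is not achievable with $m^{1/k-\gamma}s\,(\log n)^{O(1)}$ entries for any $\gamma>0$.*

Finally, we show that the additional columns cannot be omitted.

**Theorem 5.** *For all constants $p,a\ge1$, it is NP-hard to distinguish $E^\star(1,s)\le\bar E$ from $E^\star(1,s\log^an)>\bar E^p$.*

*Proof.* Let $K=\lceil\log^{a+1}\nu\rceil$, $s=2N_0+1$ and $L=\lceil p\rceil q$. Index $\mathbb R^D$ by $0,\dots,q+L$, and define
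$$Ne_j=\omega e_{j+1}\ \ (j<q),\qquad Ne_j=e_{j+1}\ \ (q\le j<q+L),\qquad Ne_{q+L}=0.$$
There is a hub $(x,\alpha)$ for each vertex and label. For each edge $e=(u,v)$, create $Ks+1$ identical blocks. Their column at $(u,\alpha)$ is $e_{\pi_e(\alpha)}$, their column at $(v,\alpha)$ is $e_0-e_\alpha$, and their other columns vanish.

If a labeling satisfies every edge, its indicator vector $G$ has $H_\beta G=e_0$ for all $\beta$. Then $\sigma_\beta(G)=\omega^q$, and $E^\star(1,s)\le\bar E:=\Gamma\omega^{-2q}$.

Now let the value be at most $\xi$, and let $B$ be a single column with $\|B\|_0\le Ks$. Take $G$ from Lemma 5(b). The estimate (8), with $k=J=1$, gives an edge whose lists contain no consistent pair. Lemma 5(b) applies to one of its blocks $\beta$. Put $\gamma=H_\beta G$.

For each label $\alpha$ in the list of $v$ we have $\gamma_\alpha=-G_{(v,\alpha)}$, while $\gamma_0=\sum_\alpha G_{(v,\alpha)}$. Thus $|\gamma_0|\le\sum_{j=1}^q|\gamma_j|$. It follows that $\sum_j\gamma_jx^j$ vanishes at some complex $x_0$ with $|x_0|\le2q$. Otherwise $\gamma_0\ne0$, and factoring the polynomial would give
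$$\sum_{j\ge1}|\gamma_j|\le|\gamma_0|\Big(\big(1+\tfrac1{2q}\big)^q-1\Big)<|\gamma_0|.$$

Set $y_j=x_0^j\omega^{\max\{0,j-q\}}$, with $y_0=1$. Then $y^\top\gamma=0$ and
$$\|y^\top N-\omega x_0y^\top\|\le(2q)^D\omega^{L+1}.$$
By induction, $|y^\top N^j\gamma|\le2^{\operatorname{poly}(n)}\omega^{L+1}$ for all $j<D$. Hence $E(B)\ge2^{-\operatorname{poly}(n)}\omega^{-2(L+1)}$. Since $L+1>pq$, we can choose $\omega$ as in Theorem 4. ∎

## V. Conclusion

We gave a global guarantee for the sparse input design problems of Sato and Takeda, with worst-case control energy as the objective and an arbitrary state matrix. Up to logarithmic factors, an energy exponent between $k$ and $k+1$ costs a factor $m^{1/k}$ in sparsity, and no efficient algorithm can do better unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For a fixed number of inputs, nearly optimal energy requires the same $\Theta(\log n)$ factor as controllability alone, provided that a constant number of extra signals is allowed.

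The constants have not been optimized, and the algorithm has not been tested numerically. It remains open whether $m+O(1)$ columns suffice, and what the exact logarithmic factors are when $m$ grows with $n$.
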